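# When Good Merges Hurt: The Round Complexity of TeraHAC

Claude

*Autonomous unpublished manuscript*

## Abstract

TeraHAC computes a $(1+\epsilon)$-approximate average-linkage dendrogram by performing, in parallel, merges that pass a local test and are called *good*. A good merge never harms the approximation guarantee. We ask whether it can harm the rest of the computation, and show that it can remove all parallelism.

For every $\epsilon>0$ we give bounded-degree graphs on which exact TeraHAC reaches its stopping threshold in two rounds, while $(1+\epsilon)$-approximate TeraHAC needs $\Omega(n/S)$ rounds with $S$ vertices per machine. Switching algorithms does not help: extending the merges of the first round to *any* $(1+\epsilon)$-approximate dendrogram is P-hard. We also give a remedy. With one number in the test rounded up and a randomized partitioning, TeraHAC finishes in $O(\log^2 n)$ rounds for constant $\epsilon$ and polynomial aspect ratio.

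## 1 Introduction

Hierarchical agglomerative clustering (HAC) starts from singleton clusters and repeatedly joins the two most similar ones, recording its steps in a tree called a dendrogram. We consider average linkage on a weighted similarity graph. The exact problem is P-complete [2]. If each step may fall short of the best similarity by a factor of $1+\epsilon$, the problem can be solved in near-linear time [3], and the ParHAC algorithm solves it in polylogarithmic depth for polynomial aspect ratio [2].

Dhulipala, Lee, Łącki and Mirrokni [1] scaled approximate HAC to trillions of edges. Their algorithm, TeraHAC, works in rounds. Each round partitions the graph among machines, and every machine performs *good* merges until it has none left. Goodness is a local condition which relaxes the reciprocal-nearest-neighbor rule of the exact RAC algorithm [4]. The main theorem of [1] is that good merges, in any order, produce a $(1+\epsilon)$-approximate dendrogram. The algorithm used at most 17 rounds in their experiments, and bounding this number was left open.

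Since good merges are always safe, it seems best to perform as many as possible, and the partitioning in [1] is chosen with this aim. This raises a question that does not seem to have been considered: *can good merges make the remaining problem harder than the original one?*

### 1.1 Our Contribution

We show that they can. The test for goodness remembers the weakest merge that went into each cluster. A cluster built with a weak merge cannot join a neighbor as long as that neighbor has an edge more than $1+\epsilon$ times heavier than this merge. Figure 4 of [1] uses this effect on four vertices to explain why the memory is needed. Thus, although every approximate merge is good at the start, this can fail after good merges have been made. We show that one round can turn the effect into a total order on the clusters.

**Approximation can be slower than exactness.** For every $\epsilon>0$ there are graphs of bounded degree and bounded aspect ratio on which RAC stops after $O(1)$ rounds, but TeraHAC needs $\Omega(n/S)$ rounds with parts of $S$ vertices (Theorem 1). Up to a constant factor, this is what a single machine handling $S$ vertices per round achieves. For $\epsilon=0.1$, the value used in [1], the degrees and the aspect ratio are at most 11.

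**A productive first round is costly under every partitioning.** On another family of graphs, two rounds suffice, yet every run that makes $q$ merges in its first round takes at least $q/(S+1)$ rounds (Theorem 2).

**No parallel algorithm can recover.** For every rational $\epsilon>0$, completing the first round of TeraHAC to a $(1+\epsilon)$-approximate dendrogram is P-hard, again for bounded degree and aspect ratio (Theorem 3). From scratch, the same graphs can be clustered in polylogarithmic depth.

**Rounding removes the obstacle.** We give a variant, RoundedHAC, which permits every good merge and is $(1+\epsilon)(1+\delta)$-approximate. For largest weight $W_0$ and threshold $t\le W_0/2$, it takes $O(\log n\cdot\log(W_0/t)/(\epsilon\delta))$ rounds with high probability, however the machines order their merges (Theorem 4). By Theorem 2, the factor $1/\delta$ is necessary for methods that make linearly many merges in the first round using parts of size $O(\delta n)$.

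Together, these results answer the question in [1] about the number of rounds. They are worst-case statements, and we report no experiments.

### 1.2 Further Related Work

Exact average-linkage HAC is P-complete [2], and is CC-hard even on trees of diameter 4 [5]. RAC can need linearly many rounds on a chain of monotone weights [4]. Approximation is the standard way around these obstacles, and our lower bounds show that good merges bring them back. Hardness for approximate HAC is known in other settings, namely for dynamic graphs [7] and for centroid linkage in high dimension [6]. Our reduction goes through a greedy process on an ordered graph, in the tradition of the lexicographically first maximal independent set [11, 12].

Our upper bound borrows from ParHAC the geometric weight levels and the use of cluster growth as a measure of progress. Its random proposals are a weighted form of those of Israeli and Itai [10]. Stars formed by a random red/blue coloring appear in [2] and in DynHAC [8]. What is new in the analysis is that the machines may perform arbitrary permitted merges in place of the proposed ones. The analysis in [2] gives $O(\log^3 n)$ rounds where ours gives $O(\log^2 n)$. Our rounds include sequential work inside each part, so ours is not a depth bound.

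## 2 Preliminaries

Let $G=(V,E,w)$ have $n$ vertices and positive weights. The similarity $w(u,v)$ of disjoint clusters is the total weight between them divided by $|u||v|$. The *current graph* has the current clusters as vertices and the positive similarities as edges. We write $w_{\max}(v)$ for the largest weight at $v$, and $W$ for the largest weight overall. The similarity of two unions is an average of similarities of their pieces, so merges never increase $W$, or $w_{\max}(v)$ for a surviving vertex $v$.

A merge of $uv$ is *$\gamma$-approximate* if $\gamma\,w(uv)\ge W$. A dendrogram is *$\gamma$-approximate* if its merges can be performed in an order in which each is $\gamma$-approximate, leaving no edge. *Flattening* it at threshold $t$ puts two input vertices together exactly when some common ancestor was created by a merge of similarity at least $t$.

**Definition 1 (Good merge [1]).** Let $M(v)=\infty$ for singletons, and $M(u\cup v)=\min(M(u),M(v),w(uv))$. A merge of $uv$ is *$\gamma$-good* if
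$$\max(w_{\max}(u),w_{\max}(v))\le\gamma\,M(u\cup v).$$

Throughout, $\alpha=1+\epsilon$ and $\beta=1+\delta$, and "good" means $\alpha$-good. We call $\mathrm{cap}(v)=\alpha M(v)$ the *cap* of $v$.

A *round* partitions the current vertices into parts, one per machine. The *view* of a machine is the graph at the start of the round with only that machine's merges applied. A machine merges vertices of its own part and tests goodness in its view. In TeraHAC it continues until no good merge remains in its part [1, Algorithm 2]. (The faster routine in the appendix of [1] may stop slightly earlier. Theorem 2 does not assume maximality.)

A run stops when no edge has weight at least a threshold $t$. We omit vertex pruning, which only deletes vertices with $w_{\max}<t/\alpha$ and affects none of our arguments.

TeraHAC uses the *affinity partition* [9]: each vertex marks a heaviest incident edge, and the parts are the components of the marked edges. Components exceeding the size limit are split, and the others are kept whole.

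**Fact 1 ([1, Lemmas 2 and 4–6]).** Let $\gamma\ge1$.

(a) After any sequence of $\gamma$-good merges, $w_{\max}(v)\le\gamma M(v)$ for all $v$. Hence an edge that is heaviest at both endpoints is $\gamma$-good.

(b) For $\gamma>1$, a sequence of $\gamma$-good merges that leaves no edge gives a $\gamma$-approximate dendrogram.

(c) If the merges of a round are $\gamma$-good in their views, their concatenation is $\gamma$-good in the whole graph.

In particular, any sequence of good merges can be completed to an $\alpha$-approximate dendrogram in polynomial time, by always merging a heaviest edge.

## 3 Good Merges That Force a Sequential Order

In this section and the next, $t=1$. Fix $\epsilon>0$ and let $K=\lceil2\alpha\rceil\ge3$, so that $2/K\le1/\alpha$. Let $H$ be a graph on $\{1,\dots,N\}$ without isolated vertices. Set $\tau_i=2-i/N$ and $c_i=\tau_i+1/(2N)$. Then
$$2>c_1>\tau_1>c_2>\tau_2>\dots>c_N>\tau_N=1.$$

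**Definition 2.** For each $i$, the graph $G(H)$ contains:

- a *block* $X_i$, which is a clique on $K$ vertices with weights $c_i/\alpha$;
- for each $a\in X_i$, a *decoy* $z_a$, joined to $a$ with weight $c_i$;
- cliques $Q_i\ni p_i$ and $Q_i'\ni p_i'$ on $K^2$ vertices each, whose edges have weight $K^2+1$ if they touch $p_i$ or $p_i'$, and $K^2$ otherwise;
- for each $a\in X_i$, an edge $z_ap_i$ of weight $K+1$ and an edge $z_ap_i'$ of weight $K$.

For each edge $ij$ of $H$, all pairs in $X_i\times X_j$ are joined with weight $\tau_{\max(i,j)}$.

An exact algorithm waits for the heavy cliques to contract and then merges each $a$ with its decoy, which finishes the run.

**Lemma 1.** On $G(H)$, RAC stops within $K^2$ rounds. TeraHAC with accuracy parameter $0$ and size limit at least $K^2+2K$ stops after two rounds.

We prove this in the Appendix. The approximate algorithm behaves differently.

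**Lemma 2.** Let the size limit be at least $K^2+2K$. The first round of TeraHAC with parameter $\epsilon$ contracts each of $X_i$, $Q_i$ and $Q_i'$ to a vertex and makes no other merge. In the resulting graph $G_1$:

- $\mathrm{cap}(X_i)=c_i$;
- $w(X_i,X_j)=\tau_{\max(i,j)}$ for each edge $ij$ of $H$;
- every other edge has weight below $2/K$.

*Proof.* Each $a\in X_i$ marks $z_a$, and $z_a$ marks $p_i$. The other vertices of $Q_i$ mark $p_i$, which marks one of them, and likewise in $Q_i'$. So $Q_i'$ is one part, and $X_i$, its decoys and $Q_i$ form another.

Consider the first merge that leaves one of the sets $X_i$, $Q_i$, $Q_i'$. It must involve a decoy $z$. Since $p_i'$ lies in another part, $w_{\max}(z)\ge K\ge2\alpha$. The weight from $z$ to a subset of $X_i$, or to all of $Q_i$, is below $2$, so neither merge is good. The weight from $z$ to a proper subset $A$ of $Q_i$ is at most $K+1<K^2/\alpha\le w_{\max}(A)/\alpha$, so that merge is not good either. Hence no such merge occurs.

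Any two clusters inside $X_i$ have similarity $c_i/\alpha$, caps at least $c_i$, and no edge heavier than $c_i$. Their merge is therefore good. A heaviest edge inside $Q_i$ or $Q_i'$ is good by Fact 1(a). By maximality, all three sets are contracted. The edges at a decoy now have weights $c_i/K$, $(K+1)/K^2$ and $1/K$. ∎

**Theorem 1.** For every $\epsilon>0$ there are arbitrarily large graphs of bounded degree and bounded aspect ratio with the following properties. RAC stops after $O(1)$ rounds. For any size limit $S\ge K^2+2K$, exact TeraHAC stops after two rounds, while TeraHAC with parameter $\epsilon$ needs $\Omega(n/S)$ rounds. The lower bound holds whichever partitions into parts of at most $S$ vertices, and whichever good merges, are used after the first round.

*Proof.* Let $H$ be the path $1,2,\dots,N$, so that $n=(2K+2K^2)N$. The upper bounds are Lemma 1. For the lower bound we start from $G_1$, and call a block *intact* while it is a vertex.

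Suppose $X_{j-1}$ and $X_j$ are both intact in some view. Then $w_{\max}(X_j)\ge\tau_j$. Let $Z$ be any third vertex. If $Z\supseteq X_{j+1}$, then $\mathrm{cap}(Z)\le c_{j+1}<\tau_j$. Otherwise $w(X_j,Z)<2/K\le\tau_j/\alpha$. So the only merge of $X_j$ that can be good is the one with $X_{j-1}$.

Suppose the intact blocks at the start of a round are $X_f,\dots,X_N$. If $X_j$ with $j>f$ is merged in this round, then $X_{j-1}$ is merged no later, by the same machine. The intact blocks merged in the round thus form an interval that starts at $X_f$ and lies in one part. So there are at most $S$ of them, and the intact blocks again form a suffix. The run cannot stop while $X_{N-1}$ and $X_N$ are intact, so it needs at least $(N-1)/S$ further rounds. ∎

### 3.1 Arbitrary Partitioning Methods

We now drop all assumptions on the first partition, and also allow extra error. Let $0<\epsilon\le1/4$, $0\le\delta\le\epsilon$ and $\gamma=\alpha\beta$. Note that $\alpha\gamma\le(5/4)^3<2$.

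The graph $F$ has $n=4N+9$ vertices: pairs $\{a_i,b_i\}$ for $i\le N$, an independent set $Y$ of size $2N+5$, and a 4-clique $Q$ with a distinguished vertex $p$. With $\theta_i=\alpha^{1-i/N}\in[1,\alpha)$, the weights are as follows:

- $a_ib_i$ has weight $\theta_i/\alpha$;
- $a_iy$ and $b_iy$ have weight $\theta_i$, and $py$ has weight $2$, for all $y\in Y$;
- the edges of $Q$ have weight $4$.

Write $X_i=\{a_i,b_i\}$ and $h=\lfloor N\log_\alpha\beta\rfloor$. Since $\ln\alpha\ge\epsilon/2$, we have $2h\le\delta n/\epsilon$.

**Lemma 3.** In a run on $F$ with $\gamma$-good merges, consider a current graph or view in which $X_j$ is a vertex. Then some $y\in Y$ is a singleton. Moreover, if $X_j$ has a $\gamma$-good merge, then no $X_i$ with $i<j-h$ is a vertex.

*Proof.* A proper subcluster of $Q$ has an edge of weight $4$ inside $Q$, and weight at most $2$ to anything outside. So every cluster lies in $Q$, contains $Q$, or avoids $Q$.

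Call a cluster *thin* if at most half of its members are in $Y$. We claim that every cluster is thin or is a singleton of $Y$. A union of thin clusters is thin, and $Y$ is independent, so we only need to check a merge of a singleton $y$ with a thin cluster $Z$. That merge was made in a view that had $X_j$ or $a_j$ as a vertex, so $w_{\max}(y)\ge1$. If exactly half of $Z$ lay in $Y$, we would have $w(y,Z)<\alpha/2<1/\gamma$, because the four vertices of $Q$ contribute only $2$ in total. So less than half does, and $Z\cup\{y\}$ is thin.

As $|Y|>n/2$, some $y$ is a singleton, and so $w_{\max}(X_j)\ge\theta_j$. Thin clusters have similarity at most $\theta_j/2$ with $X_j$. A $\gamma$-good merge of $X_j$ must therefore be with a singleton $y$. For every vertex $X_i$ we then get $\theta_i\le w_{\max}(y)\le\gamma M(X_j)=\beta\theta_j$, that is, $j-i\le h$. ∎

**Theorem 2.** There is a run of TeraHAC on $F$ with parts of at most four vertices that stops after two rounds. However, every run that uses $(1+\epsilon)(1+\delta)$-good merges and parts of at most $S$ vertices, and makes $q$ merges in its first round, takes at least
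$$\frac{q}{S+1+\delta n/\epsilon}$$
rounds.

*Proof.* For the first claim, let $Q$ be the only nontrivial part in round one. In round two, put each $a_i$ and each $b_i$ in a part with its own vertex of $Y$. These merges are good, since all weights are now below $\alpha$. Afterwards all weights are below $3\alpha/4<1$.

For the second claim, consider round one. A machine that does not hold $p$ sees $w_{\max}(y)=2>\alpha\gamma$ for all $y\in Y$, so it merges no vertex of $Y$. The machine holding $p$ makes at most $S-1$ merges, and the others make at most two inside $Q$. Thus $q'\ge q-S-1$ of the pairs are vertices after round one. Number them $1,\dots,q'$ in order of increasing index, and call one *absorbed* once it is no longer a vertex. By Lemma 3, the run does not stop until all are absorbed.

Suppose that, when a round starts, numbers $1,\dots,f$ are absorbed and $f+1$ is not. By Lemma 3, no number above $f+h+1$ is absorbed yet. If number $g$ is absorbed in this round, the same lemma shows that numbers $f+h+2,\dots,g-h-1$ are absorbed by the same machine. Hence $g\le f+S+2h+1$. The total number of rounds is at least $1+q'/(S+1+2h)\ge q/(S+1+2h)$. ∎

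The good edges of $F$ are the $N$ edges $a_ib_i$ and the six edges of $Q$. So TeraHAC takes $\Omega(n/S)$ rounds on $F$ with any partitioning method that keeps a constant fraction of the good edges inside parts.

## 4 Hardness of Completing the Dendrogram

We next show that the difficulty is not tied to rounds or partitions. The first step is to see that caps constrain every completion.

**Lemma 4.** Let $P$ be a sequence of merges starting from singletons, and let $D$ be an $\alpha$-approximate dendrogram containing them. After $P$, the other merges of $D$ can be ordered so that each merge $uv$ satisfies $\mathrm{cap}(u\cup v)\ge W$ when it is performed.

*Proof.* Take an order witnessing that $D$ is $\alpha$-approximate, and let $W_k$ be the largest weight just before its $k$th merge, say $uv$. All merges that build $u\cup v$ are among the first $k$, so they have similarity at least $W_k/\alpha$. Hence $\mathrm{cap}(u\cup v)\ge W_k$.

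Now move $P$ to the front, keeping the order of the rest. A merge outside $P$ is still preceded by all merges that preceded it before. So the largest weight at that moment is at most $W_k$. ∎

The *any-fit process* on $H$ groups the vertices $1,\dots,N$ into classes, taking them in that order. A vertex *fits* a class if it is adjacent to all its members. An arriving vertex joins an arbitrary class that it fits, and opens a new class if there is none.

**Definition 3.** $H$ is *separated* if the following hold throughout every run of the any-fit process.

(a) An arriving vertex is adjacent to at most a $1/K$ fraction of each class that it does not fit.

(b) At most a $1/K$ fraction of the pairs between any two classes are edges.

**Lemma 5.** Let $H$ be separated, and let $D$ be an $\alpha$-approximate dendrogram of $G(H)$ containing the merges of Lemma 2. Then there is an any-fit run with the following property. For $i\ne j$, flattening $D$ at threshold $1$ puts $a\in X_i$ and $b\in X_j$ together if and only if $i$ and $j$ share a class.

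*Proof.* Order the remaining merges by Lemma 4. Say that the current graph is in *state $k$* if it arises from $G_1$ by uniting the blocks of each class of an any-fit run on $1,\dots,k$. The graph $G_1$ is in state $0$.

Suppose the graph is in state $j-1$. If $j$ fits no class, the graph is also in state $j$. Otherwise $X_j$ has an edge of weight $\tau_j$, so there is a next merge $uv$, and $\mathrm{cap}(u\cup v)\ge\tau_j$. This has two consequences:

- The merge involves no block $X_i$ with $i>j$, since $c_i<\tau_j$.
- Its similarity is at least $\tau_j/\alpha\ge2/K$.

The second consequence excludes all edges at decoys and heavy cliques, by Lemma 2. Since all $\tau_i<2$, Definition 3 shows that it also excludes edges between two classes, and edges from $X_j$ to a class that $j$ does not fit. So the merge joins $X_j$ to a class that it fits, with similarity $\tau_j\ge1$, and leads to state $j$.

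In state $N$ all weights are below $2/K<1$, and so are the similarities of all later merges. ∎

It remains to encode a circuit in a separated graph. We use circuits of NOR gates with fan-in and fan-out at most two, listed in topological order, where a gate without inputs is true. Evaluating them is P-complete [11].

**The gadget.** Each gate $g$ gets $K$ rows. Row $(g,i)$ has $K$ *anchors* and $6K^2$ *cells* $(g,i,\ell)$. The graph $H$ is the union of the following cliques:

- the *line* $\Lambda(g,i)$, consisting of row $(g,i)$ and the anchors of row $(g',i)$ for every gate $g'$ that reads $g$;
- the *column* $(g,\ell)$, consisting of the $K$ cells $(g,i,\ell)$.

Vertices arrive gate by gate. Within a gate, all anchors come first, followed by the cells, one column at a time.

The cells of a true gate end up grouped by rows, and those of a false gate by columns. A row meets a column in a single cell, which provides the gap required by Definition 3.

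**Lemma 6.** This graph $H$ is separated. In every any-fit run, the cells $(g,1,1)$ and $(g,1,2)$ share a class if and only if $g$ is true.

The proof is in the Appendix. We can now state the main result of this section.

**Theorem 3.** Fix a rational $\epsilon>0$. The following problem is P-hard: given a graph and a sequence of $(1+\epsilon)$-good merges, output any $(1+\epsilon)$-approximate dendrogram containing them. This holds even if the graph has bounded degree and bounded aspect ratio, and the merges are those of the first round of TeraHAC.

*Proof.* Given a circuit, construct $G(H)$ and the merges of Lemma 2. This takes logarithmic space, since the parts have constant size. The degrees are $O(K^3)$ and the weights lie in $[1/\alpha,K^2+1]$. Choose $a$ and $b$ in the blocks of the cells $(g,1,1)$ and $(g,1,2)$ of the output gate. By Lemmas 5 and 6, in every valid output, $a$ and $b$ have a common ancestor of similarity at least $1$ exactly when the circuit is true. This condition can be tested in NC. ∎

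The hardness depends on keeping the very same $\epsilon$, as we show in the Appendix.

**Observation 1.** If $\alpha$-good merges are followed by $\beta$-approximate merges, then all the merges are $\alpha\beta$-good. Hence, for constant $\delta>0$ and polynomial aspect ratio, ParHAC finds an $\alpha\beta$-approximate completion in polylogarithmic depth.

## 5 RoundedHAC Algorithm

Our lower bounds use many distinct caps in a narrow range. We now exclude this by rounding. Let $0<\epsilon\le1$ and $0<\delta\le\epsilon/2$.

**Definition 4.** Let $\mathrm{cap}^+(v)$ be the least integer power of $\beta$ that is at least $\mathrm{cap}(v)$, and $\infty$ for singletons. A merge of $uv$ is *admissible* if
$$\max(w_{\max}(u),w_{\max}(v))\le\mathrm{cap}^+(u\cup v).$$
The *level* of an edge $uv$ is $\lceil\log_\beta w(uv)\rceil$.

Every good merge is admissible, and every admissible merge is $\alpha\beta$-good. Admissible merges maintain
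$$w_{\max}(v)\le\mathrm{cap}^+(v)\tag{1}$$
in every current graph and view. Indeed, (1) holds in the view that creates $v$, and every later graph or view with the vertex $v$ arises from that view by further merges.

The partitioning must change too, because the affinity partition has a bad case of its own. The proof is in the Appendix.

**Observation 2.** Let $1\le\gamma<2$. Suppose the machines perform $\gamma$-good merges, preferring the smallest ratio $\max(w_{\max}(u),w_{\max}(v))/M(u\cup v)$ as in [1]. With the affinity partition, a run can take $n/4$ rounds even without a size limit.

**Algorithm 1: RoundedHAC$(G,\epsilon,\delta,t)$**

While some edge has weight at least $t$:

1. Each vertex $u$ with $w_{\max}(u)>t/\beta$ independently marks one of its edges of highest level. Among these, it chooses $uv$ with probability proportional to $1/|v|$.
2. Partition the vertices so that, conditioned on the marks and the past, each marked edge lies inside a part with probability at least $\rho$.
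3. In each part, perform any maximal sequence of admissible merges.

**Choosing the parts.** The components of the marked edges give $\rho=1$. For smaller parts, color each vertex red or blue at random, and let a blue vertex join the part of the neighbor it marked if that neighbor is red. This gives stars, with $\rho=1/4$.

If the input has maximum degree $\Delta$ and largest weight $W_0\ge t$, these stars have $O(\Delta^2W_0/t)$ vertices. To see this, note that an endpoint $v$ of a marked edge has $M(v)=\Omega(t)$ by (1). If $v$ was formed from $A$ and $B$ with $|A|\ge|B|$, then $M(v)\le w(A,B)\le\Delta W_0/|A|$. So $|v|=O(\Delta W_0/t)$, and $v$ has at most $\Delta|v|$ neighbors.

**Analysis.** Fix a round and an integer $\ell\ge\lceil\log_\beta t\rceil$ such that all weights are at most $T=\beta^\ell$. Call an edge *heavy* if its weight exceeds $T/\beta$. Let $\lambda=\sqrt{\alpha/\beta}<2$. A vertex $u$ is *settled* if the cluster $U$ containing it after the round has $|U|\ge\lambda|u|$ or has no heavy edge.

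**Lemma 7.** If a heavy edge $uv$ lies inside a part, then $u$ or $v$ is settled.

*Proof.* Suppose neither is, and let $U$ and $U'$ be their clusters after the round. These are distinct, as otherwise the smaller of $u,v$ would have doubled in size. Moreover,
$$w(U,U')\ge w(uv)\frac{|u||v|}{|U||U'|}>\frac{T}{\beta\lambda^2}=\frac T\alpha.$$
Since $U$ has a heavy edge, (1) gives $\mathrm{cap}^+(U)>T/\beta$. As $\mathrm{cap}^+(U)$ is infinite or a power of $\beta$, it is at least $T$. The same holds for $U'$. Thus $\mathrm{cap}^+(U\cup U')\ge T$, and the merge of $U$ and $U'$ is admissible in the machine's final view. This contradicts maximality. ∎

This is the only place where the rounding of caps is needed. For a heavy edge let $\phi(uv)=1/(|u||v|)$. Let $d(u)$ be the sum of $\phi$ over the heavy edges at $u$, and let $\Phi$ be the sum over all heavy edges. A vertex $u$ marks a given heavy edge $uv$ with probability $\phi(uv)/d(u)$.

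**Lemma 8.** The potential $\Phi'$ after the round satisfies $\mathbb E[\Phi']\le(1-\epsilon\rho/96)\,\Phi$.

*Proof.* Let $C$ be the set of settled vertices and $d(C)=\sum_{u\in C}d(u)$. By averaging, each heavy edge after the round joins two clusters that had a heavy edge $uv$ between them before the round. Charge its potential to that edge. Each $uv$ is charged at most once and at most $\phi(uv)$. If it has a settled endpoint, it is charged at most $\phi(uv)/\lambda$. Since $\alpha/\beta\ge1+\epsilon/3$ and $\epsilon\le1$, we have $1-1/\lambda\ge\epsilon/8$. Therefore
$$\Phi-\Phi'\ge\frac{\epsilon}{16}\,d(C).\tag{2}$$

It remains to show that $\mathbb E[d(C)]\ge\rho\Phi/6$. Orient each heavy edge toward an endpoint with the larger value of $d$, breaking ties arbitrarily. For a vertex $v$ with $d(v)>0$, let $A_v$ be the set of vertices $u$ such that $u\to v$ and $u$ marks $uv$. Put $\sigma_v=\sum_{u\in A_v}d(u)$, and let $\sigma'_v$ be the same sum restricted to those $u$ in the part of $v$. Then
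$$\mu_v:=\mathbb E[\sigma_v]=\sum_{u\to v}\phi(uv)\le d(v),\qquad\sum_v\mu_v=\Phi.$$

By Lemma 7, either $v$ is settled or every $u$ counted in $\sigma'_v$ is. The sets $A_v$ are disjoint, so
$$2\,d(C)\ge\sum_v\min(d(v),\sigma_v')\ge\sum_v\frac{\sigma'_v\,d(v)}{d(v)+\sigma_v}.$$

Conditioned on the marks, $\sigma_v'$ has expectation at least $\rho\sigma_v$. The marks are independent, so for $u\to v$ we have $\mathbb E[\sigma_v\mid u\in A_v]\le d(u)+\mu_v\le2d(v)$. Jensen's inequality now gives
$$\mathbb E\left[\frac{\sigma'_v\,d(v)}{d(v)+\sigma_v}\right]\ge\rho\sum_{u\to v}\phi(uv)\;\mathbb E\left[\frac{d(v)}{d(v)+\sigma_v}\,\Big|\,u\in A_v\right]\ge\frac{\rho\mu_v}{3}.$$
Summing over $v$ yields $\mathbb E[d(C)]\ge\rho\Phi/6$, and (2) completes the proof. ∎

**Theorem 4.** RoundedHAC performs only $(1+\epsilon)(1+\delta)$-good merges. For $0<t\le W_0$, it stops with high probability after
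$$O\left(\frac{\log n}{\epsilon\rho}\left(1+\frac{\log(W_0/t)}{\delta}\right)\right)$$
rounds. The same holds if it is started after an arbitrary sequence of good merges.

*Proof.* The first claim follows from Fact 1(c). For the second, fix a constant $c$ and divide the run into epochs of $\lceil96\ln(4n^{c+4})/(\epsilon\rho)\rceil$ rounds. Let $\ell$ be the highest level present when an epoch starts. We have $\Phi\le n^2$, and $\Phi\ge n^{-2}$ whenever a heavy edge exists. By Lemma 8 and Markov's inequality, the epoch eliminates level $\ell$ or ends the run, except with probability $n^{-c}/4$, whatever happened before.

Only $L=O(1+\log(W_0/t)/\delta)$ levels need to be eliminated. If $2L$ epochs do not suffice, at least $L$ of them have failed. This has probability at most $4^L(n^{-c}/4)^L\le n^{-c}$.

The only property of the starting graph that we used is (1), and it holds after good merges. ∎

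Taking $t$ to be the smallest input weight divided by $n^2$ produces the entire dendrogram. With parameters $\epsilon/2$ and $\epsilon/4$, it is $(1+\epsilon)$-approximate by Fact 1(b). For constant $\epsilon$ and polynomial aspect ratio this takes $O(\log^2n)$ rounds. On the graphs of Theorems 1 and 3 with $t=1$, it takes $O(\log n)$ rounds with parts of constant size.

## 6 Conclusion

Good merges preserve the existence of a $(1+\epsilon)$-approximate completion, but they can make finding one inherently sequential. Holding a constant share of the error in reserve, by rounding the caps, and randomizing the partition is enough for a polylogarithmic number of rounds.

Our hard instances are built from merges at the very limit of the goodness test, so they do not conflict with the low round counts observed in [1]. It would be useful to measure how often caps block merges on real data. We also do not know whether the factor $\log n$ per level in Theorem 4 is needed.

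## A Missing Proofs

**Proof of Lemma 1.** Both algorithms merge only edges that are heaviest at both endpoints. A proper subcluster of a heavy clique therefore merges only inside that clique. While $a\in X_i$ and $z_a$ are singletons, $az_a$ is the unique heaviest edge at $a$. Also, $z_a$ prefers $a$ to any cluster that contains a whole heavy clique, since such a cluster has similarity below $2/K$ with $z_a$. So the first merge of $a$ or $z_a$ is $az_a$, and it is available once $Q_i$ and $Q_i'$ are contracted.

RAC, with ties broken by a fixed order on the edges, contracts the heavy cliques within $K^2-1$ rounds. It has merged all pairs $az_a$ one round later.

Exact TeraHAC starts with the parts of Lemma 2 and contracts the heavy cliques in round one. No decoy merges in that round, as its edge to $p_i'$ is heavier than its edges to $a$ and to $Q_i$. In round two, $a$ and $z_a$ mark each other, lie in a part of at most four vertices, and merge.

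Once the pairs and the heavy cliques are contracted, all weights are below $1$. ∎

**Proof of Lemma 6.** A class *belongs* to the gate of its first vertex, and is *finished* once all vertices of that gate have arrived. We prove the following by induction along the run.

- If $g$ is true, the vertices of each row $(g,i)$ form a *row class*. Later it gains only anchors from $\Lambda(g,i)$.
- If $g$ is false, each anchor of $(g,i)$ joins the row class $(f,i)$ of a true input $f$. Each column of $g$ forms a class that gains nothing later.

A finished row class has $6K^2$ cells and at most $3K$ anchors. So anchors make up less than a $1/(2K)$ fraction of it.

*An anchor $x$ of $(g,i)$ arrives.* It fits the row class $(f,i)$ of every true input $f$, because both lie in $\Lambda(f,i)$. In any other finished row class it is adjacent only to anchors. In a finished column it is adjacent to at most one of the $K$ cells. An unfinished class consists of anchors of a single row $(g,i')$, and $x$ is adjacent to all of them if $i'=i$ and to none otherwise.

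So if $g$ has a true input, every anchor of $g$ joins a row class of such an input. If not, the anchors of each row form a new class.

*A cell $x=(g,i,\ell)$ arrives.* In finished classes it is adjacent only to anchors. If $g$ is true, $x$ fits the row class $(g,i)$. Every other row class of $g$ has at least $K$ members, of which at most one is adjacent to $x$. If $g$ is false, $x$ has one neighbor in each earlier column of $g$. It fits the class of column $\ell$ if that class has been opened, and opens it otherwise.

This completes the induction. It also proves Definition 3(a) and the claim about the cells $(g,1,1)$ and $(g,1,2)$.

For Definition 3(b), let $A$ and $B$ be distinct classes. If they belong to the same gate, the edges between them form a matching. When this matching is nonempty, one of the classes has at least $K$ members. So the density is at most $1/K$.

Otherwise, let $A$ belong to the earlier gate $f$. Then $A$ is finished, and all members of $B$ come from gates after $f$. If $A$ is a column, each member of $B$ has at most one neighbor among its $K$ cells.

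If $A$ is a row class, then $f$ is true. A member of $B$ adjacent to a cell of $A$ is an anchor of a gate that reads $f$, and that gate is false. Anchors of false gates occur only in finished row classes, so they make up less than a $1/(2K)$ fraction of $B$. All other edges between $A$ and $B$ end in anchors of $A$, which make up less than a $1/(2K)$ fraction of $A$. The density is therefore below $1/K$. ∎

**Proof of Observation 1.** We show by induction that each merge $uv$ of the second stage satisfies $\alpha\beta M(u\cup v)\ge W$. First, $\beta w(uv)\ge W$. If $u$ existed at the end of the first stage, Fact 1(a) gives $\alpha M(u)\ge w_{\max}(u)\ge w(uv)\ge W/\beta$. If $u$ was created later, then $\alpha\beta M(u)\ge W$ by induction, as $W$ never increases. The same applies to $v$.

To start ParHAC from given clusters, add to each cluster a spanning star with weights $2\beta n^2W_0$. Every $\beta$-approximate run then forms these clusters first, and the similarities between them are unchanged. ∎

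**Proof of Observation 2.** Take left vertices $x_i,x_i'$ and right vertices $y_i,y_i'$ for $i\le N=n/4$. Give $x_i$ and $y_i$ rank $2i-1$, and give $x_i'$ and $y_i'$ rank $2i$. Join all left–right pairs except the pairs $x_iy_i$. Choose the weights in $[1,2/\gamma)$, strictly decreasing in the sum of the two ranks, and let $t=1$.

We claim that when round $i$ starts, the singletons are the vertices of index at least $i$, and every other cluster has equally many left and right members. Such a balanced cluster has similarity below $1/\gamma$ with any singleton.

In round $i$, all left singletons except $x_i$ mark $y_i$, which marks $x_i'$. The symmetric statement holds with the sides exchanged. The singletons thus fall into two different parts. In the part of $y_i$, every left singleton has an edge of weight at least $1$ to $y_i'$, which lies in the other part, and $y_i$ has such an edge to $x_i'$. So no singleton merges with a balanced cluster.

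The only remaining merges for singletons in this part involve $y_i$, and $y_ix_i'$ is the unique one of ratio $1$. Likewise the other part merges $x_iy_i'$. This proves the claim for round $i+1$, and the run takes $N$ rounds. ∎
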